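# Packing Steiner Trees: A Finite Basis for the Facets on Every Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a graph with $m$ edges. Given integer edge capacities and node sets $T_1,\dots,T_N$, called nets, a Steiner tree packing connects every net by an edge set so that the capacities are respected. We study the convex hull of the incidence vectors of these packings. We show that, for each graph, its facets fall into finitely many classes. There is a finite, computable list of facet-defining inequalities, each for an instance with $2^{O(m\log m)}$ nets, from which the facets for all net lists and all capacities arise by duplicating nets and raising capacities. Every inequality that arises by our rules defines a facet. The polyhedron also has a totally dual integral description whose left-hand side coefficients are bounded by $2^{2^{O(m\log m)}}$. Coefficients of size $2^{2^{\Omega(m)}}$ are needed on grid graphs with at least three rows and columns, and a class of simple graphs admits a uniform bound exactly if its blocks have bounded size. Finally, we extend the method to bounded integer programs of bounded dual treedepth and with bounded matrix entries, in particular to $N$-fold programs. Their integer hulls have totally dual integral descriptions with left-hand side coefficients bounded independently of the dimension.

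## 1 Introduction

An edge set $S$ of a graph $G=(V,E)$ is a *Steiner tree* for $T\subseteq V$ if it contains a path between any two nodes of $T$. The *Steiner tree packing problem* asks for Steiner trees $S_1,\dots,S_N$ for given nets $T_1,\dots,T_N$ such that no edge $e$ lies in more than $c_e$ of them. It models the routing of wires in VLSI-design. The graph describes the routing area, and the net list describes the circuit.

Grötschel, Martin and Weismantel [GMW96a] introduced the associated polyhedron with the aim of describing it by linear inequalities. They showed that, for complete graphs and disjoint nets, the nontrivial facets for a single net lift to facets of the packing polyhedron. They also found several classes of *joint* facets, which express the interaction of two or more nets. Further classes appear in [GMW96b]. Their critical cut inequalities show that a facet can depend on arbitrarily many nets even if the graph has only three nodes. This raises a basic question. Do new kinds of joint facets keep appearing as nets are added and capacities grow, or does the search for facets on a given graph come to an end?

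We prove that it comes to an end on every graph. All facets are obtained from a finite list by two explicit operations, and both operations preserve facets (Theorem 5.1). We assume nothing about the nets, the capacities or the dimension of the polyhedron. The reason is a symmetry that every face possesses: the nets can be divided into boundedly many classes such that the face is invariant under all permutations within the classes (Theorem 3.4). A second finite list yields a totally dual integral system, and hence a min–max relation for the weighted problem (Theorem 6.1).

The lists are far too large for computation, and we show that their inequalities are necessarily complicated. On grid graphs with at least three rows and columns, some facets need exponentially many different coefficient vectors and doubly exponential coefficients (Corollary 7.4). This matches our bounds up to a logarithmic factor in the top exponent. We also determine the classes of simple graphs on which the coefficients stay bounded (Corollary 7.5).

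The packing problem on a fixed graph is an $N$-fold integer program. For such programs it is known that a non-optimal solution can be improved by changing boundedly many blocks ([SS03], [DHOW08], [EHK18]). This controls the edges of the integer hull. It does not by itself control the facets, since a chain of short relations such as $a_{i+1}=2a_i$ can force exponentially large coefficients. The classical results on facets ([W81], [CGST86]) give bounds that are independent of the right-hand side but grow with the number of variables. We know of no earlier bound for general $N$-fold programs that is independent of $N$. Theorem 8.2 provides one, and it holds for all matrices with bounded dual treedepth and bounded entries.

Among earlier finiteness results for facets, the closest in form is due to Conforti and Kaibel [CK22]. They generate the facets of the Steiner cut dominant from a finite list when the number of terminals is fixed. Gomory's master group polyhedra [G69] give a finite list for corner relaxations over a fixed group, in which the variables have no upper bounds. Finiteness up to symmetry for chains of cones is studied in [KLR22]. For the algorithmic side of Steiner tree packing on restricted graphs we refer to [HS25].

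Section 2 fixes the notation. In section 3 we prove the symmetry of faces, and in section 4 we introduce the two operations. Section 5 contains the finite basis theorem and section 6 the min–max relation. In section 7 we construct joint facets with large coefficients. Section 8 treats general block-structured programs.

## 2 Definitions and Notation

Graphs are finite and undirected and have no loops or isolated nodes. Parallel edges are allowed unless the graph is called simple. Throughout, $G=(V,E)$ has $m\ge1$ edges, so that $|V|\le 2m$. A *block* of $G$ is a bridge or a maximal 2-connected subgraph. For polyhedral notions we refer to [S86].

As in [GMW96a], a Steiner tree may contain superfluous edges. If $|T|\le 1$, every edge set is a Steiner tree for $T$. We write $\chi^S\in\mathbb R^E$ for the incidence vector of $S\subseteq E$.

**Definition 2.1** *Let $\mathcal N=(T_1,\dots,T_N)$ be a list of subsets of $V$, repetitions allowed, and let $c\in\mathbb Z_+^E$. A* packing *is a tuple $P=(S_1,\dots,S_N)$, where $S_k$ is a Steiner tree for $T_k$ and $\sum_k\chi^{S_k}\le c$. Its incidence vector is $\chi^P=(\chi^{S_1},\dots,\chi^{S_N})\in\mathbb R^{\mathcal N\times E}$. The convex hull of these vectors is the* Steiner tree packing polyhedron $\mathrm{STP}(G,\mathcal N,c)$.

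For $a\in\mathbb R^{\mathcal N\times E}$ we denote by $a^k\in\mathbb R^E$ the part that belongs to net $k$. By the *coefficients* of an inequality $a\cdot x\ge\alpha$ we always mean the entries of $a$.

**Definition 2.2** *Let $P$ be a packing. Its* slack *is $s=c-\sum_k\chi^{S_k}$. A* move *at $P$ is a vector $g=\chi^{P'}-\chi^P$, where $P'$ is a packing. The move* changes *net $k$ if $g^k\neq0$. It is* short *if it changes at most*
$$r:=(2m+1)^m$$
*nets.*

Given $P$, we set
$$D_k:=\{\chi^{S}-\chi^{S_k}\mid S\ne S_k\text{ is a Steiner tree for }T_k\}\subseteq\{0,\pm1\}^E .$$
Then $g$ is a move if and only if $g^k\in D_k\cup\{0\}$ for all $k$ and $\sum_k g^k\le s$. We also use the constants
$$q:=3^mr+16^m\,m!\qquad\text{and}\qquad B:=(rqm)^{qm}.$$
Thus $r$ and $q$ are $2^{O(m\log m)}$, and $B=2^{2^{O(m\log m)}}$.

## 3 The Steiner Tree Packing Polyhedron: Symmetry of Faces

We need the Steinitz lemma in the following form [GS80]. Vectors in $[-1,1]^m$ with sum zero can be ordered so that all partial sums lie in $[-m,m]^m$. Its use in the next lemma is standard, see [EHK18].

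**Lemma 3.1** *Every move is a sum of short moves.*

**Proof.** Let $g$ be a move and $\sigma=\sum_kg^k\le s$. Write $-\sigma$ as a sum of $\|\sigma\|_1$ signed unit vectors. Together with the nonzero vectors $g^k$ they form a family in $\{0,\pm1\}^E$ with sum zero.

If such a family has more than $r$ members, two partial sums in a Steinitz ordering coincide, and the family splits into two nonempty families with sum zero. Hence our family can be partitioned into parts with sum zero and at most $r$ members each. In any part, the sum of the vectors $g^k$ lies, in coordinate $e$, between $0$ and $\sigma_e$. It is therefore at most $s$, and these vectors form a short move. □

**Corollary 3.2** *Let $P$ be a packing.*

*(i) The short moves at $P$ span the linear space parallel to $\mathrm{STP}(G,\mathcal N,c)$.*

*(ii) $P$ minimizes $a\cdot x$ if and only if $a\cdot g\ge0$ for all short moves $g$. In this case the short moves with $a\cdot g=0$ span the linear space parallel to the optimal face.*

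The following lemma serves to count classes of nets.

**Lemma 3.3** *Let $D\subseteq\{0,1\}^m$, $\theta\in\mathbb R^D$ and $Q=\{a\in\mathbb R^m\mid a\cdot v\ge\theta_v\text{ for all }v\in D\}$. As $a$ ranges over $Q$, the set $\{v\in D\mid a\cdot v=\theta_v\}$ takes at most $2^mm!$ values.*

**Proof.** Some coordinate projection maps the span of $D$ bijectively onto a coordinate subspace. So we may assume that $D$ spans $\mathbb R^m$, and that $Q\neq\emptyset$. The sets in question correspond to the nonempty faces of $Q$, and thus to their normal cones. Each normal cone is a face of the normal cone of a vertex.

Triangulate the normal cones of the vertices into simplicial cones spanned by vectors of $D$. These have disjoint interiors. If $v_1,\dots,v_m$ span one of them, then $\mathrm{conv}\{0,v_1,\dots,v_m\}$ lies in the unit cube and has volume at least $1/m!$. So there are at most $m!$ simplicial cones, with $2^m$ faces each. Every normal cone contains such a face of its own dimension. It is determined by that face, because different normal cones have disjoint relative interiors. □

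We now describe a construction that will be used twice. Let $P$ be a packing that minimizes $a\cdot x$. For each nonzero $v\in\{0,\pm1\}^E$, consider the nets $k$ with $v\in D_k$. Let $K(v)$ consist of $r$ of them with the smallest values $a^k\cdot v$, or of all of them if there are fewer than $r$. If $|K(v)|=r$, put
$$\theta_v:=\max\{a^l\cdot v\mid l\in K(v)\}.$$
We call $K:=\bigcup_vK(v)$ the *core*. It has at most $3^mr$ nets. For $k\notin K$ and $v\in D_k$ we have $|K(v)|=r$ and
$$a^k\cdot v\ \ge\ \theta_v\ \ge\ a^l\cdot v\qquad\text{for all }l\in K(v). \tag{1}$$

Suppose a short move $g$ changes a net $k\notin K$, and let $v=g^k$. Since $g$ changes at most $r-1$ other nets, some $l\in K(v)$ is unchanged. Setting $g^k:=0$ and $g^l:=v$ does not alter the sum of the components, so it gives another short move. We call this step a *transfer*.

**Theorem 3.4** *Let $F$ be a face of $\mathrm{STP}(G,\mathcal N,c)$ and $P=(S_1,\dots,S_N)$ a packing with $\chi^P\in F$. Then the nets can be partitioned into at most $q$ classes such that $T_k$ and $S_k$ are constant on each class and $F$ is invariant under all permutations of the nets within the classes.*

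**Proof.** Choose $a$ such that $F$ is the set of minimizers of $a\cdot x$, and form the core. For $k\notin K$ let
$$D_k^=:=\{v\in D_k\mid a^k\cdot v=\theta_v\}.$$
We claim:

$(*)$ If $g$ is a move with $a\cdot g=0$, then $g^k\in D_k^=\cup\{0\}$ for all $k\notin K$.

The proof of Lemma 3.1 splits $g$ into short moves that change disjoint sets of nets. Their costs are nonnegative and add up to zero. So we may assume that $g$ is short. Let $v=g^k\neq0$. If $a^k\cdot v>\theta_v$, a transfer produces a move of negative cost by (1). This contradicts the optimality of $P$ and proves $(*)$.

Let each net of the core form a class of its own. Put two nets $k,l\notin K$ into the same class if $(T_k,S_k,D_k^=)=(T_l,S_l,D_l^=)$. There are at most $4^m\cdot2^m$ pairs $(T_k,S_k)$. Such a pair determines $D_k$, which becomes a subset of $\{0,1\}^E$ when the signs of the coordinates in $S_k$ are reversed. By (1) and Lemma 3.3, the pair occurs with at most $2^mm!$ sets $D_k^=$. Hence there are at most $q$ classes.

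Let $k\neq l$ lie in the same class, and let $\chi^P+g$ be a vertex of $F$. Interchanging $g^k$ and $g^l$ interchanges the trees of these two nets and gives another packing. By $(*)$, the vectors $a^k$ and $a^l$ have the same product with $g^k$, and also with $g^l$. So the new packing lies in $F$. These transpositions generate all permutations within the classes. □

## 4 Duplicating Nets and Raising Capacities

To compare inequalities for different instances, we record an inequality together with a packing that satisfies it with equality.

**Definition 4.1** *A* scheme *on $G$ consists of a vector $s\in\mathbb Z_+^E$ and a list of triples $(T_k,S_k,a^k)$, $k=1,\dots,N$, where $S_k$ is a Steiner tree for $T_k$ and $a^k\in\mathbb Z^E$. The order of the triples is immaterial. The scheme determines the net list $\mathcal N=(T_1,\dots,T_N)$, the capacities $c=s+\sum_k\chi^{S_k}$ and the inequality*
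$$\sum_{k=1}^Na^k\cdot x^k\ \ge\ \sum_{k=1}^Na^k\cdot\chi^{S_k}.$$
*It is* valid *or* facet-defining *if this inequality is so for $\mathrm{STP}(G,\mathcal N,c)$. We consider two operations.*

*(D) Append one more copy of a triple that already occurs at least $r+1$ times.*

*(C) Increase by one an entry $s_e$ that is already at least $r$.*

*A scheme is* derived *from another one if it arises from it by a sequence, possibly empty, of these operations. It is* reduced *if no triple occurs more than $r+1$ times and $s_e\le r$ for all $e$.*

Operation (D) keeps $s$ fixed, so it raises the capacities along the duplicated tree. Every scheme is derived from a reduced one.

**Example 4.2** *Let $G$ have nodes $u,v,w$, edges $uw$ and $vw$, and two edges $e,e'$ between $u$ and $v$. Take the triple $(\{u,v\},\{e\},\chi^{\{e,e'\}})$ once, and take the triples $(\{u,w\},\{uw\},0)$ and $(\{v,w\},\{vw\},0)$ any number of times. Let $s_{uw}+s_{vw}=1$. We obtain the critical cut inequalities $x^1_e+x^1_{e'}\ge1$ of [GMW96a]. This infinite family is derived from finitely many reduced schemes.*

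**Lemma 4.3** *Let the scheme $\Sigma'$ be derived from $\Sigma$. Then $\Sigma'$ is valid if and only if $\Sigma$ is valid, and $\Sigma'$ is facet-defining if and only if $\Sigma$ is facet-defining.*

**Proof.** It suffices to treat a single operation. Let $\mathcal M$ be the set of short moves at the packing $(S_k)$, and let $\mathcal M_0=\{g\in\mathcal M\mid a\cdot g=0\}$. Changing at most $r$ nets increases the use of an edge by at most $r$. So (C) alters neither $\mathcal M$ nor $\mathcal M_0$, and Corollary 3.2 gives the claim for (C).

For (D) we first derive a dimension formula. Call the distinct triples the *types*, and let type $\tau$ occur $n_\tau$ times. For $g\in\mathbb R^{\mathcal N\times E}$ let $\bar g$ list, for each type, the sum of the vectors $g^k$ over the nets of this type. For $\mathcal A\in\{\mathcal M,\mathcal M_0\}$ put $\bar{\mathcal A}=\{\bar g\mid g\in\mathcal A\}$ and
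$$U_\tau(\mathcal A):=\mathrm{span}\{g^k-g^l\mid g\in\mathcal A,\ k\text{ and }l\text{ of type }\tau\}.$$
We claim that
$$\dim\mathrm{span}\,\mathcal A=\dim\mathrm{span}\,\bar{\mathcal A}+\sum_\tau(n_\tau-1)\dim U_\tau(\mathcal A). \tag{2}$$

Let $W$ be the space of vectors $g$ with $\bar g=0$ and $g^k\in U_\tau(\mathcal A)$ whenever $k$ has type $\tau$. Its dimension is the sum over $\tau$ in (2). We show that $W$ is the kernel of $g\mapsto\bar g$ on $\mathrm{span}\,\mathcal A$.

The set $\mathcal A$ is invariant under permutations within the types. Subtract from $g\in\mathcal A$ its image under the transposition of two nets $k,l$ of the same type. The result has $g^k-g^l$ in position $k$, its negative in position $l$, and zeros elsewhere. These vectors and their permutations span $W$, so $W$ lies in the kernel. Conversely, a vector $g$ of the kernel satisfies $g^k=\frac1{n_\tau}\sum_l(g^k-g^l)\in U_\tau(\mathcal A)$, where $l$ runs over the nets of the type $\tau$ of $k$. This proves (2).

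Now append a net of type $\tau$, where $n_\tau\ge r+1$. The old short moves are the new short moves that leave this net unchanged. Consider a new short move $g$, possibly together with two nets $k,l$ of equal type such that $g^k\ne g^l$. The changed nets together with $k$ and $l$ number at most $r+1$. So a permutation within type $\tau$ moves all of them to old nets. Therefore $\bar{\mathcal M}$, $\bar{\mathcal M}_0$ and all the spaces $U_{\tau'}(\mathcal M)$, $U_{\tau'}(\mathcal M_0)$ are the same for both schemes. Since $a\cdot g$ depends only on $\bar g$, the statement on validity follows from Corollary 3.2.

Suppose both schemes are valid. By Corollary 3.2 and (2), the codimension of the face in its polyhedron has the form
$$\delta_0+\sum_{\tau'}(n_{\tau'}-1)\,\delta_{\tau'},$$
where the nonnegative integers $\delta_0$ and $\delta_{\tau'}$ are the same for both schemes. If the codimension is one for either scheme, then $\delta_\tau=0$, because $n_\tau-1\ge r\ge3$. Hence it is one for both. □

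## 5 Lifting All Facets from Short Net Lists

Let $\mathcal B(G)$ be the set of reduced facet-defining schemes on $G$ that have at most $q$ distinct triples and coefficients of absolute value at most $B$. Each of them has at most $(r+1)q=2^{O(m\log m)}$ nets. The set $\mathcal B(G)$ is finite, and it can be computed from $G$ by enumeration. The two preceding sections lead to our main result.

**Theorem 5.1** *Let $G$ be a graph.*

*(i) Every scheme derived from a member of $\mathcal B(G)$ is facet-defining.*

*(ii) For every net list $\mathcal N$ and every $c\in\mathbb Z_+^E$, each facet of $\mathrm{STP}(G,\mathcal N,c)$ is defined by a scheme derived from a member of $\mathcal B(G)$.*

*In particular, each facet is defined by an integral inequality $a\cdot x\ge\alpha$ with $\|a\|_\infty\le B$ and with at most $q$ distinct vectors among $a^1,\dots,a^N$.*

**Proof.** Statement (i) follows from Lemma 4.3.

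For (ii), let $F$ be a facet and $\chi^P$ a vertex of $F$. Take the classes of Theorem 3.4. The permutations within the classes preserve both the polyhedron and $F$. Choose a vector whose set of minimizers is $F$, and average it over these permutations. We obtain a vector $\hat a$ that is constant on the classes and whose set of minimizers is again $F$.

Let $\mathcal M_0$ be the set of short moves $g$ at $P$ with $\hat a\cdot g=0$. As $F$ is a proper face, there is a short move $h$ with $\hat a\cdot h>0$. Consider the equations
$$a\cdot g=0\quad(g\in\mathcal M_0),\qquad a\cdot h=1$$
for a vector $a$ that is constant on the classes. A multiple of $\hat a$ solves them. They have at most $qm$ unknowns and integer coefficients of absolute value at most $r$. By Cramer's rule, some solution has a positive multiple $a$ that is integral and satisfies $\|a\|_\infty\le(qm)!\,r^{qm}\le B$.

By Corollary 3.2, $\mathcal M_0$ spans a hyperplane of the linear space parallel to the polyhedron. On that space, $a$ therefore acts as a positive multiple of $\hat a$. So $a\cdot x\ge a\cdot\chi^P$ defines $F$.

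The triples $(T_k,S_k,a^k)$ and the slack of $P$ thus form a facet-defining scheme with at most $q$ distinct triples. It is derived from a reduced scheme, which belongs to $\mathcal B(G)$ by Lemma 4.3. □

## 6 A Min–Max Relation

Theorem 5.1 does not supply the equations of the affine hull, nor does it guarantee integral dual solutions. A second finite list achieves both.

**Theorem 6.1** *There is a number $B'=2^{2^{O(m\log m)}}$, depending only on $m$, with the following property. If $\mathrm{STP}(G,\mathcal N,c)\neq\emptyset$, then the system*
$$w\cdot x\ \ge\ \min\{w\cdot x'\mid x'\in\mathrm{STP}(G,\mathcal N,c)\}\qquad(w\in\mathbb Z^{\mathcal N\times E},\ \|w\|_\infty\le B') \tag{3}$$
*describes $\mathrm{STP}(G,\mathcal N,c)$ and is totally dual integral. Its inequalities belong to schemes derived from a finite set of valid schemes that depends only on $G$.*

Thus, for integral weights $a$, the minimum weight of a packing equals the largest sum of right-hand sides over all multisets of inequalities (3) whose left-hand sides add up to $a\cdot x$.

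The proof places $a$ in a cone that has the structure of a two-stage stochastic program. That such cones have integral generators of bounded size goes back to [HS03], see also [K22]. We argue directly in order to obtain the stated bound.

**Proof.** Let $a$ be integral and let $P$ minimize $a\cdot x$. We show that $a$ is a sum of integral vectors $w$ with $\|w\|_\infty\le B'$, each of which is minimized by $P$. Then $a\cdot x\ge a\cdot\chi^P$ is a sum of inequalities (3), which proves the first assertion. The second follows from Lemma 4.3, since only finitely many reduced schemes have coefficients bounded by $B'$.

*(a) A cone that contains $a$.* Form $K(v)$, $K$ and $\theta$ as in section 3, and choose a closed orthant containing $(a,\theta)$. Let $C$ be the cone of all $(w,\vartheta)$ in this orthant that satisfy
$$\begin{aligned}
w\cdot g&\ge0&&\text{for all short moves }g\text{ that change only nets of }K,\\
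w^l\cdot v&\le\vartheta_v&&\text{for }l\in K(v),\ |K(v)|=r,\\
w^k\cdot v&\ge\vartheta_v&&\text{for }k\notin K,\ v\in D_k.
\end{aligned}$$
The integral point $(a,\theta)$ lies in $C$. If $(w,\vartheta)\in C$, a transfer does not increase $w\cdot g$. Repeated transfers turn any short move into one that changes only nets of $K$. Hence $P$ minimizes $w\cdot x$.

It remains to show that every integral point of $C$ is a sum of integral points of $C$ of maximum norm at most $B'$.

*(b) Generators.* Collect $\vartheta$ and the vectors $w^l$, $l\in K$, in a vector $y$. It has at most $p:=(mr+1)3^m$ entries. The constraints of $C$ that involve only $y$ have coefficients $0,\pm1$. The remaining ones, including the sign conditions, have the form
$$M_kw^k\ge L_ky\qquad(k\notin K). \tag{4}$$
Here $M_k$ is a $0,\pm1$ matrix of rank $m$, and each row of $L_k$ is zero or a unit vector. For a set $\beta$ of $m$ independent rows of $M_k$, let $z_{k\beta}(y)$ be the solution of the corresponding equations. It depends linearly on $y$.

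Fix an integral point of $C$ with parts $\bar y$ and $\bar w^k$, $k\notin K$. Call $(k,\beta)$ *active* if $z_{k\beta}(\bar y)$ satisfies (4) for $y=\bar y$. Let $Y$ be the cone of all $y$ that satisfy the constraints of $C$ involving only $y$, as well as
$$M_kz_{k\beta}(y)\ge L_ky\qquad\text{for all active }(k,\beta).$$
This cone is pointed and contains $\bar y$. After clearing denominators, its inequalities have integer coefficients of absolute value at most $(m+1)!$. So its extreme rays have integral generators of maximum norm at most $(p\,(m+1)!)^p$.

Multiply these generators by $(m!)!$, which is divisible by every nonzero $m\times m$ minor of every $M_k$. The resulting generators $y_j$ have maximum norm at most $\Lambda:=(m!)!\,(p\,(m+1)!)^p$. All vectors $z_{k\beta}(y_j)$ are integral and have maximum norm at most $m!\,\Lambda$.

*(c) Splitting off a summand.* By Carathéodory's theorem we can write
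$$\bar y=\sum_j\mu_jy_j,\qquad \bar w^k=\sum_\beta\gamma_{k\beta}\,z_{k\beta}(\bar y)+\sum_i\nu_{ki}u_{ki}$$
with nonnegative multipliers. The first sum has at most $p$ terms. The second is a convex combination over at most $m+1$ active pairs. The third involves at most $m$ nonzero integral vectors $u_{ki}$ with $M_ku_{ki}\ge0$ and $\|u_{ki}\|_\infty\le m!$.

Put $B':=m!\,((m+1)p\Lambda+m)$, and suppose that our point has maximum norm greater than $B'$. Then some $\nu_{ki}\ge1$ or some $\mu_j\ge m+1$.

In the first case, split off the point that has $u_{ki}$ in position $k$ and zeros elsewhere.

In the second case, choose for each $k\notin K$ a set $\beta_k$ with $\gamma_{k\beta_k}\ge1/(m+1)$. Split off the point with parts $y_j$ and $z_{k\beta_k}(y_j)$. For each $k$ we have
$$(\bar y,\bar w^k)=\sum_{j',\beta}\mu_{j'}\gamma_{k\beta}\,\bigl(y_{j'},z_{k\beta}(y_{j'})\bigr)+\sum_i\nu_{ki}\,(0,u_{ki}),$$
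and we subtract one term whose multiplier is at least one. So the remainder satisfies (4), and $\bar y-y_j\in Y$.

In both cases the summand is a nonzero integral point of $C$ of maximum norm at most $B'$, and the remainder is an integral point of $C$. As $C$ lies in an orthant, the remainder has smaller $\ell_1$-norm. Induction completes the proof. □

## 7 Joint Facets with Large Coefficients

We now show that the preceding bounds cannot be improved by much. For a $0/1$ matrix $A$, let $R(A)$ be the convex hull of the $0/1$ solutions of $Az=\mathbb 1$. We first realize these polytopes as faces. Then we construct one that has very few rows and a complicated face.

**Lemma 7.1** *Let $A$ be a $0/1$ matrix with $t$ rows and $\nu$ ones, at least two in each column, such that $R(A)\neq\emptyset$.*

*(i) $R(A)$ is affinely isomorphic to a face of a Steiner tree packing polyhedron of $K_{2,t}$. There is one net for each column $k$, and on this face $x^k$ depends only on $z_k$.*

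*(ii) $R(A)$ is affinely isomorphic to a face of a Steiner tree packing polyhedron with at most $2\nu$ nets on the cycle with $t+\nu+1$ edges.*

*(iii) If $H$ is a minor of $G$, every Steiner tree packing polyhedron of $H$ becomes a face of one of $G$ by appending constant coordinates.*

**Proof.** (i). Let $K_{2,t}$ have the sides $\{u,u'\}$ and $\{1,\dots,t\}$, and let $T_k$ be the support of column $k$. Give capacity $1$ to the edges at $u$ and capacity $N$ to those at $u'$. A Steiner tree for $T_k$ has at least $|T_k|$ edges. Equality holds exactly for the two stars that join $T_k$ to $u$ and to $u'$. Consider the face on which these inequalities and the capacity inequalities at $u$ are tight. Setting $z_k=1$ if net $k$ uses the star at $u$ identifies this face with $R(A)$.

(ii). Name the edges of the cycle $e_0,e_1,\dots,e_t$ and $f_{ik}$ for $A_{ik}=1$. Arrange them so that $I_k=\{f_{ik}\mid A_{ik}=1\}$ is a path for every $k$.

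For two edge-disjoint paths $I,J$, consider the net formed by their endnodes. An edge set is a Steiner tree for this net if and only if all omitted edges lie in a single segment between consecutive terminals. So
$$\frac1{|I|}\sum_{e\in I}(1-x_e)+\frac1{|J|}\sum_{e\in J}(1-x_e)\le1$$
is valid for this net. It is tight if and only if the set of omitted edges is exactly $I$ or exactly $J$.

Take such a net for $(I_k,\{e_0\})$ for every column $k$, and for $(\{f_{ik}\},\{e_i\})$ whenever $A_{ik}=1$. Give $e_0$ capacity $N$ and all other edges capacity $N-1$. Consider the face on which the displayed inequalities and all capacity inequalities except that of $e_0$ are tight. On this face each edge other than $e_0$ is omitted exactly once. Set $z_k=1$ if the net of column $k$ omits $I_k$. Then the net of $(i,k)$ omits $e_i$ if and only if $z_k=1$, and the conditions on $e_1,\dots,e_t$ read $Az=\mathbb 1$.

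(iii). Replace each terminal by a node of its branch set, and give capacity $N$ to all edges outside $H$. For every net, fix the variables of the contracted edges at $1$ and those of the deleted edges at $0$. □

The next construction uses the mapping telescope of degree-two maps of the circle. This is a standard source of large integers in topology, see for instance [N19]. The resulting polytope is a face of the marginal polytope of three-way tables, for which [DO06] proves related universality results.

**Lemma 7.2** *For every $n\ge2$ there is a $0/1$ matrix $A$ with $O(\log n)$ rows, $O(n)$ columns and at least two ones in each column that has the following property. There are vertices $p,p'$ of $R(A)$ and a nonempty face $R_0$ with $p\notin R_0$ such that $\varphi(p')=2^n\varphi(p)$ for every affine function $\varphi$ that vanishes on $R_0$.*

**Proof.** Take disjoint circles $C_0,\dots,C_n$. For $i=1,\dots,n$ attach an annulus $Z_i$ so that one boundary curve runs once around $C_{i-1}$ and the other runs twice around $C_i$. Attach discs $Z_0$ and $Z_{n+1}$ along $C_0$ and $C_n$. Triangulating each piece in a fixed way gives a simplicial complex $X$ with $O(n)$ simplices. With suitable orientations,
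$$\partial Z_0=-C_0,\qquad\partial Z_i=C_{i-1}-2C_i\quad(1\le i\le n),\qquad\partial Z_{n+1}=C_n .$$
An edge outside the circles lies in exactly two triangles, so a real 2-cycle of $X$ is constant on each piece. Hence the 2-cycles are the multiples of
$$Z_0+\sum_{i=1}^{n+1}2^{i-1}Z_i. \tag{5}$$

The columns of $A$ are the incident pairs of three kinds: node and edge, edge and triangle, node and triangle. For each kind, two identical rows demand that exactly one pair of this kind is chosen.

Give the simplices distinct binary names of a common length $O(\log n)$. Each dimension $0,1,2$ occurs in two of the kinds. For each dimension and each bit we add a row. It has a one in the columns of the first of these kinds whose simplex of that dimension has bit $1$, and in the columns of the second kind whose simplex has bit $0$. These rows force the chosen pairs to agree. So the vertices of $R(A)$ correspond to the *flags* $(v,e,f)$, where the node $v$ lies on the edge $e$ and $e$ lies in the triangle $f$.

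A vector $\lambda$ is a linear dependence of these vertices if and only if it sums to zero over the flags containing any given incident pair. Using the incidence signs of oriented simplices, write
$$\lambda_{(v,e,f)}=[f:e]\,[e:v]\,\gamma_{(v,e,f)}.$$
Each pair $(e,f)$ or $(v,f)$ lies in exactly two flags, and these have opposite signs $[f:e][e:v]$. So the conditions for these pairs say that $\gamma$ depends only on $f$. The conditions for the pairs $(v,e)$ then say that $\gamma$ is a 2-cycle. Thus there is exactly one dependence $\lambda$ up to scaling, and it is given by (5). It is an affine dependence, since every vertex has three ones.

Choose a flag $p$ in $Z_{n+1}$ with $\lambda_p=2^n$ and a flag $p'$ in $Z_0$ with $\lambda_{p'}=-1$. Assign the value $1$ to $p$, the value $2^n$ to $p'$, and $0$ to all other vertices. This assignment is orthogonal to $\lambda$, so it extends to a linear function. Hence the other vertices span a face $R_0$ that does not contain $p$. If an affine function $\varphi$ vanishes on $R_0$, the dependence gives $2^n\varphi(p)-\varphi(p')=0$. □

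**Theorem 7.3** *There are constants $\varepsilon>0$ and $t_0$ with the following property. If $G$ has a $K_{2,t}$ minor with $t\ge t_0$, then some Steiner tree packing polyhedron of $G$ has a facet such that every inequality $a\cdot x\ge\alpha$ defining it satisfies:*

*(i) if $a$ is integral, then $\|a\|_\infty\ge2^{2^{\varepsilon t}}$;*

*(ii) there are at least $2^{\varepsilon t}$ distinct vectors among $a^1,\dots,a^N$.*

**Proof.** Choose $n=2^{\Omega(t)}$ such that the matrix of Lemma 7.2 has at most $t$ rows. By Lemma 7.1 (i) and (iii), we may regard $R(A)$ as a face of a Steiner tree packing polyhedron of $G$. Two vertices of this face differ in at most six nets, and only on the at most $2t$ edges of the minor. So their difference has $\ell_1$-norm at most $12t$.

The face $R_0$ is an intersection of facets of the polyhedron. Hence some facet contains $R_0$ but not $p$. Let $a\cdot x\ge\alpha$ define it, and let $p_0$ be a vertex of $R_0$. Then
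$$a\cdot(p-p_0)>0\qquad\text{and}\qquad a\cdot(p'-p_0)=2^n\,a\cdot(p-p_0). \tag{6}$$
If $a$ is integral, we obtain $12t\,\|a\|_\infty\ge2^n$. This proves (i).

Suppose the vectors $a^k$ take $\ell$ distinct values. Regard the entries of these values on the edges of the minor as unknowns. There are at most $2t\ell$ of them. The equations
$$a\cdot(z-p_0)=0\quad(z\text{ a vertex of }R_0),\qquad a\cdot(p-p_0)=1$$
are solvable, and their augmented rows are integral with $\ell_1$-norm at most $12t+1$. By Cramer's rule, some solution has entries of absolute value at most $(12t+1)^{2t\ell}$. By Lemma 7.2, its product with $p'-p_0$ is $2^n$. Hence $2^n\le(12t+1)^{2t\ell+1}$, which proves (ii). □

**Corollary 7.4** *On the complete rectangular $h\times b$ grid graph with $h,b\ge3$ and $m$ edges, $m$ sufficiently large, there are facets that require $2^{\Omega(m)}$ distinct vectors $a^k$ and integer coefficients of size $2^{2^{\Omega(m)}}$.*

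**Proof.** Let $U$ consist of the first column and the nodes $(i,j)$ with $i\equiv1\pmod 4$ and $j<b$. Let $U'$ consist of the last column and the nodes $(i,j)$ with $i\equiv3\pmod4$ and $j>1$. These sets are disjoint and connected. Every node $(i,j)$ with $i$ even, $i<h$ and $1<j<b$ has a neighbour in both. This gives a $K_{2,t}$ minor with $t=\lfloor(h-1)/2\rfloor(b-2)\ge m/24$. □

**Corollary 7.5** *For a class $\mathcal G$ of simple graphs the following statements are equivalent.*

*(i) There is a constant such that every facet of every $\mathrm{STP}(G,\mathcal N,c)$ with $G\in\mathcal G$ is defined by an integral inequality with coefficients bounded by this constant.*

*(ii) The blocks of the graphs in $\mathcal G$ have a bounded number of edges.*

**Proof.** Assume (ii), and consider a nonempty polyhedron. For a block $H$ and a net $T$, let $T^H$ be the set of nodes of $H$ that can be reached from $T$ without using an edge of $H$. An edge set connects $T$ if and only if its part in each block $H$ connects $T^H$. So the polyhedron is a product of Steiner tree packing polyhedra of the blocks, and Theorem 5.1 gives (i).

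Now assume that (ii) fails. Suppose first that $\mathcal G$ has arbitrarily long cycles. Use part (ii) of Lemma 7.1 instead of part (i) in the proof of Theorem 7.3. Then (6) holds with $\|p'-p_0\|_1=O(n^2\log^2n)$, so the coefficients are unbounded.

Otherwise the paths in the blocks have bounded length, because a 2-connected graph with a sufficiently long path has a long cycle [D52]. Hence there are blocks $H$ with a node $u$ of arbitrarily large degree. A minimal subtree of $H-u$ containing all neighbours of $u$ in $H$ has bounded diameter. It therefore has arbitrarily many leaves, all adjacent to $u$. Contracting its inner nodes yields $K_{2,t}$ minors for arbitrarily large $t$, and Theorem 7.3 applies. □

## 8 Block-Structured Integer Programs

A matrix has *dual treedepth* at most $d$ if its rows are the nodes of a rooted forest with two properties. Every root-to-leaf path has at most $d$ nodes, and the support of each column lies on such a path. An $N$-fold matrix with $d_0$ linking rows and at most $d_1$ rows per block has dual treedepth at most $d_0+d_1$, whatever the number of blocks and columns.

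A sum of vectors is *conformal* if, in every coordinate, each summand is zero or has the sign of the sum. We use the following known bounds on Graver bases, see [EHKKLO19]. The finiteness in (ii) goes back to [AH07].

**Theorem 8.1** *There are functions $g_1$ and $g_\infty$ such that the following holds for every integer matrix $A$ with entries of absolute value at most $\Delta$.*

*(i) If $A$ has dual treedepth at most $d$, every integral solution of $Ah=0$ is a conformal sum of integral solutions of $\ell_1$-norm at most $g_1(d,\Delta)$.*

*(ii) If $A^T$ has dual treedepth at most $d$, every integral solution of $Ah=0$ is a conformal sum of integral solutions of maximum norm at most $g_\infty(d,\Delta)$.*

Our core construction links these two statements. It covers each normal cone of an integer hull of the first kind by projections of cones of the second kind.

**Theorem 8.2** *For all $d,\Delta\ge1$ there is a number $f(d,\Delta)$ with the following property. Let $A$ be an integer matrix with $n$ columns, dual treedepth at most $d$ and entries of absolute value at most $\Delta$. Let $b,l,u$ be integral vectors such that*
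$$Q=\mathrm{conv}\{x\in\mathbb Z^n\mid Ax=b,\ l\le x\le u\}$$
*is nonempty. Then $Q$ is described by a totally dual integral system of integral inequalities whose coefficients have absolute value at most $f(d,\Delta)$.*

**Proof.** Let $a\in\mathbb Z^n$, and let the integral point $x^*$ minimize $a\cdot x$ over $Q$. As in section 6, it suffices to write $a$ as a sum of bounded integral vectors that are all minimized by $x^*$. Put $\gamma=g_1(d,\Delta)$.

Extend the forest on the rows to a tree by adding a new root $\rho$. Attach each column as a leaf to the lowest row of its support, or to $\rho$ if the column is zero. A *partial move* at a node $t$ is a nonzero integral vector $h$ with the following properties:

- $h$ is supported on the columns in the subtree of $t$;
- $\|h\|_1\le\gamma$ and $l\le x^*+h\le u$;
- $Ah$ vanishes on all rows in the subtree of $t$.

Its *label* is the pair $(Ah,\|h\|_1)$. The vector $Ah$ is supported on the proper ancestors of $t$. So at most $L:=\gamma(2\gamma\Delta+1)^d$ labels occur at any node, and at most $L$ occur at all children of a node together.

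Let $t$ be a node that is not a column. A row meets only columns in its own subtree. Hence a partial move at $t$ is a sum of partial moves at no more than $\gamma$ distinct children, and the labels add up. Conversely, if the labels of partial moves at distinct children add up to a label that occurs at $t$, then their sum is a partial move at $t$.

Let $\varphi_t(\sigma)$ be the minimum of $a\cdot h$ over the partial moves at $t$ with label $\sigma$. Among the children $s$ of $t$ at which $\sigma$ occurs, let $K(t,\sigma)$ consist of $\gamma$ with the smallest values $\varphi_s(\sigma)$, or of all of them if there are fewer. Put $K(t)=\bigcup_\sigma K(t,\sigma)$, so that $|K(t)|\le\gamma L$.

Introduce a variable $w_j$ for each column $j$, a variable $y_t(\sigma)$ for each label $\sigma$ occurring at a node $t$, and a variable $\vartheta_t(\sigma)$ whenever $|K(t,\sigma)|=\gamma$. Consider the following homogeneous system.

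(a) $y_j(\sigma)\le h_jw_j$ for each partial move $h$ with label $\sigma$ at a column $j$.

(b) $y_s(\sigma)\le\vartheta_t(\sigma)$ for $s\in K(t,\sigma)$, if $|K(t,\sigma)|=\gamma$.

(c) $y_s(\sigma)\ge\vartheta_t(\sigma)$ for each child $s\notin K(t)$ of $t$ and each label $\sigma$ at $s$.

(d) $y_t(\sigma)\le\sum_iy_{s_i}(\sigma_i)$ whenever $\sigma=\sum_i\sigma_i$ occurs at $t$ and the $\sigma_i$ occur at distinct children $s_i\in K(t)$.

(e) $y_\rho(\sigma)\ge0$ for each label $\sigma$ at $\rho$.

An integral solution is given by $w=a$, $y=\varphi$ and $\vartheta_t(\sigma)=\max\{\varphi_s(\sigma)\mid s\in K(t,\sigma)\}$.

We claim that every solution satisfies $y_t(\sigma)\le w\cdot h$ for each partial move $h$ at $t$ with label $\sigma$. For columns this is (a). Otherwise, split $h$ into partial moves with labels $\sigma_i$ at no more than $\gamma$ children $s_i$. By induction, $w\cdot h\ge\sum_iy_{s_i}(\sigma_i)$. Replace the children $s_i\notin K(t)$, one at a time, by members of $K(t,\sigma_i)$ that are not currently in use. By (b) and (c) the sum does not increase, and then (d) proves the claim.

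By (e) we get $w\cdot h\ge0$ for all partial moves at $\rho$. By Theorem 8.1 (i), $x-x^*$ is a sum of such moves for every integral $x\in Q$. So $x^*$ minimizes $w\cdot x$ for every solution of (a)–(e).

Finally, we assign the variables to the nodes of the tree. Assign $\vartheta_t(\sigma)$ to $t$ and $w_j$ to $j$. Assign $y_s(\sigma)$ to the parent $t$ of $s$ if $s\in K(t)$, and to $s$ itself otherwise. Each node receives at most $\gamma L^2+2L+1$ variables, and each inequality uses only variables of one node and its parent.

Replace every node by a path through its variables, and add the slack variable of each inequality as a leaf below the lowest variable of that inequality. This shows that the transposed matrix of the resulting equations has dual treedepth at most
$$d':=(d+2)(\gamma L^2+2L+1)+1.$$
Its entries are bounded by $\gamma$. By Theorem 8.1 (ii), our integral solution is a conformal sum of integral solutions of these equations of maximum norm at most $f(d,\Delta):=g_\infty(d',\gamma)$. The summands have nonnegative slacks, so they solve (a)–(e). Their $w$-parts give the required decomposition of $a$. □

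The bound on the coefficients carries over to mixed-integer programs, because their vertices have bounded denominators, as observed in [BKO21].

**Corollary 8.3** *Let $A,b,l,u$ be integral, with $A$ as in Theorem 8.2, and require only a prescribed subset of the variables to be integral. If the feasible set is nonempty, its convex hull is described by integral inequalities with coefficients bounded in terms of $d$ and $\Delta$.*

**Proof.** The matrix $(A\ I)$ has dual treedepth at most $d$. By Theorem 8.1 (i), its primitive integral kernel vectors of minimal support have $\ell_1$-norm at most $\gamma=g_1(d,\Delta)$. So the inverse of each of its bases becomes integral when multiplied by $\gamma!$.

Fix integral values of the integer variables. The vertices of the remaining polytope then have coordinates in $\frac1{\gamma!}\mathbb Z$. Hence the convex hull does not change if the continuous variables are restricted to $\frac1{\gamma!}\mathbb Z$. Scaling these variables and the equations by $\gamma!$ gives a pure integer program with dual treedepth at most $d$ and entries bounded by $\gamma!\,\Delta$. Apply Theorem 8.2 and scale back. □

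## Conclusions

On a given graph, neither the number of nets nor the size of the capacities is a lasting source of new joint facets. Beyond a threshold that depends only on the graph, every facet is a lifted copy of one that has already appeared. The remaining complexity lies in the blocks of the graph, and on grid graphs it is doubly exponential when measured by the coefficients.

Our results are structural, and they do not yield an efficient cutting plane method for large routing areas. Two questions remain. One is whether the top exponent for the coefficients is of order $m$, of order $m\log m$, or in between. The other is to determine explicitly, for small graphs, a minimal list of schemes from which all facets are derived.
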